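\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\emf}{\varepsilon_N^{\mathrm{mf}}}
\newcommand{\edec}{\varepsilon_N^{\mathrm{dec}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Worst-Case $\varepsilon$-Nash Rates for Decentralized Battery Charging with State Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how close decentralized strategies can come to a Nash equilibrium in the $N$-agent battery charging game of Al Dandachly, Gao and Malham\'e. In this game the charging power is a state, the ramp rate is the control, and the price is a continuous nondecreasing function of the average power in excess of a grid target. We let a deviating agent observe the population, and we assume that the price has bounded increments over unit intervals. The Nash error of the Mean Field Game (MFG) strategy can decay arbitrarily slowly, even for a bounded price. We show that adding a small deterministic oscillation, common to all agents, gives an $O(N^{-1/3})$-Nash equilibrium for every such price. We also prove that, in the worst case, no decentralized strategies achieve a better exponent. For $\beta$-H\"older prices with $0<\beta<1$, the worst-case error has exact order $N^{-\beta}$ for the MFG strategy and $N^{-(1+\beta)/(3-\beta)}$ for the best decentralized strategies. The lower bounds use symmetric prices and a grid target that the mean field meets exactly. The improvement relies on the state augmentation: in the corresponding H\"older example with power as the control, no decentralized strategies improve on the order $N^{-\beta}$.
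\end{abstract}

\section{INTRODUCTION}

A grid operator can coordinate a large fleet of batteries through a price that rises with the aggregate load. It is desirable that each device then follow a rule based on its own measurements. In a finite fleet, however, the load fluctuates, and a device that watches the price may profit by abandoning its rule. This incentive is strongest for steep prices, which are the ones that hold the load close to a target.

Mean Field Game (MFG) theory \cite{HMC,LL} derives such rules from an infinite population. Al Dandachly, Gao and Malham\'e \cite{AGM} proposed a charging model whose state is augmented with the charging power. They proved that it has a unique MFG equilibrium for every continuous monotone price and every horizon, and they left the finite-population $\varepsilon$-Nash property open.

In related models, the known $\varepsilon$-Nash rates depend on the regularity of the coupling. The order $N^{-1/2}$ is classical for Lipschitz couplings \cite{HMC}, and was recently obtained for Lipschitz electricity prices in \cite{CW}. Guarantees that are uniform in the initial state are given in \cite{DT}, and the order $N^{-1}$ for linear-quadratic games is proved in \cite{HY}. The closest results for less regular couplings concern rank-based games. There the MFG strategy is $O(N^{-\beta/2})$-Nash for $\beta$-H\"older rewards, while continuity alone yields convergence without a rate \cite[Thm.~3.8, Rem.~3.9]{BZ}. In the contest of \cite[Thm.~5.4]{NZ}, its error vanishes exactly when the reward is continuous.

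These results evaluate a strategy obtained from the limit game. We instead optimize over all decentralized strategies. In the model of \cite{AGM}, this changes the order of the error.

\medskip\noindent\textbf{Contribution}: Throughout, a deviating agent may use full information, and the price is continuous and nondecreasing with bounded increments over unit intervals. First, we add a deterministic dither to the MFG strategy and obtain the error $O(N^{-1/3})$, with a constant that does not depend on the local steepness of the price (Theorem~\ref{thm:upper}). Second, for a family of symmetric prices and a matched grid target, we prove a lower bound for all decentralized strategies, including nonlinear, asymmetric and $N$-dependent ones (Theorem~\ref{thm:lower}). The two bounds give the exact worst-case order for every non-Lipschitz concave modulus of continuity (Theorem~\ref{thm:minimax}). Third, we show for power-law prices that the improvement over the MFG strategy disappears when the charging power is the control (Proposition~\ref{prop:noaug}).

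Smoothing a nonlinearity by dither is a classical idea in feedback control \cite{ZS,IJJV}, and our rule for the sign of the dither is borrowed from first-order sigma-delta modulation \cite{DD}. To our knowledge, their use to reduce a Nash error, the resulting exponents, and the matching lower bounds are new.

\medskip\noindent\textbf{Notation}: We write $h=N^{-1/2}$ and $e_2=(0,1)^\top$. Integrals and suprema without limits are over $t\in[0,T]$. The letters $c,C$ denote positive constants that may change from line to line; their dependence is specified after Assumption~\ref{ass:price}. We write $x_N\asymp x_N'$ if $x_N/x_N'$ lies between two positive constants for all large $N$. The left derivative of $g$ is $g'_-$.

\section{Model and Problem Formulation}

We use the model of \cite{AGM} with $N\ge8$ agents. The state $x_i\in\mathbb{R}^2$ of agent $i$ consists of its state of charge and its charging power $y_i=e_2^\top x_i$. It satisfies
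\[
dx_i=(Ax_i+Bu_i+f)\,dt+\Sigma\,dw_i,\qquad
A=\begin{bmatrix}0&\kappa\\0&0\end{bmatrix},\quad B=e_2,\quad
f=\begin{bmatrix}-b(t)\\0\end{bmatrix}.
\]
Here $\Sigma=\mathrm{diag}(\sigma_1,\sigma_2)$, the constants $\kappa,\sigma_1,\sigma_2$ are positive, and $b$ is bounded and piecewise continuous. The $w_i$ are independent standard Brownian motions in $\mathbb{R}^2$. The initial states $x_{i,0}$ are i.i.d., have finite variance, and are independent of the $w_j$.

\subsection{Cost Functional and Nash Error}

Let $X(t)=\frac1N\sum_j y_j(t)-r_g(t)$ be the excess of the average power over the grid target. Agent $i$ minimizes
\begin{equation}\label{eq:cost}
\begin{aligned}
J_i=\E\int\Big(&\tfrac12(x_i-r_x)^\top Q(x_i-r_x)+\alpha(X)\,y_i+\tfrac12Ru_i^2\Big)dt\\
&+\tfrac12\E\big[(x_i(T)-r_x(T))^\top Q_T(x_i(T)-r_x(T))\big],
\end{aligned}
\end{equation}
where $Q,Q_T\ge0$ and $R>0$.

\begin{assumption}\label{ass:ref}
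The references $r_x$ and $r_g$ are bounded on $[0,T]$ and continuous on $[0,T)$.
\end{assumption}

\begin{assumption}\label{ass:price}
The price $\alpha$ is continuous and nondecreasing. There is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)>0$, called a gauge, such that $|\alpha(d)-\alpha(d')|\le\omega(|d-d'|)$ for all $d,d'$.
\end{assumption}

We do not require $\omega(0+)=0$. A gauge therefore exists exactly when $\sup_d[\alpha(d+1)-\alpha(d)]<\infty$. This covers all bounded prices and all uniformly continuous prices, including both examples in \cite{AGM}. By concavity, $\omega(r)/r$ is nonincreasing, and
\begin{equation}\label{eq:gauge}
\omega(r)\le\omega(s)(1+r/s)\qquad(r\ge0,\ s>0).
\end{equation}
We call $T,\kappa,b,\Sigma,Q,Q_T,R,r_x$ and the initial law the \emph{agent data}. Unless stated otherwise, constants depend only on the agent data and on a number $M$ that bounds $|\alpha(0)|$, $\sup|r_g|$, $\omega(1)$ and $1/\omega(1)$.

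Let $\mathcal U$ be the set of controls with $\E\int u^2dt<\infty$ that are progressively measurable for the filtration of all initial states and noises. A profile $u=(u_1,\dots,u_N)\in\mathcal U^N$ is \emph{decentralized} if each $u_i$ is progressively measurable for the filtration of $(x_{i,0},w_i)$. Its \emph{Nash error} is
\[
\varepsilon(u)=\max_i\Big[J_i(u)-\inf_{u_i'\in\mathcal U}J_i(u_i',u_{-i})\Big].
\]
As in \cite{CW,HY}, the deviating agent is not restricted to its own information. We write $\edec$ for the infimum of $\varepsilon(u)$ over all decentralized profiles.

\subsection{The MFG Strategy}

By \cite[Sec.~III, Thm.~1]{AGM}, the limit game has a unique equilibrium. Let $\bar x$ be its mean state, and put $d^\star=e_2^\top\bar x-r_g$ and $p^\star=\alpha(d^\star)$. The equilibrium strategy
\[
\gamma^\star(t,x)=-R^{-1}B^\top\big(P(t)x+s(t)\big)
\]
is the linear-quadratic optimal response to the deterministic price $p^\star$. The Riccati solution $P$ does not depend on $\alpha$ or $r_g$. Let $u_i^\star,x_i^\star,y_i^\star$ be the processes generated by $\gamma^\star$, and put $\emf=\varepsilon(u^\star)$.

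If $\Psi$ is the transition matrix of $A-BR^{-1}B^\top P$, then
\begin{equation}\label{eq:centered}
x_i^\star(t)-\bar x(t)=\Psi(t,0)(x_{i,0}-\E x_{i,0})+\int_0^t\Psi(t,\tau)\Sigma\,dw_i(\tau).
\end{equation}
Since $\Psi$ and $\Sigma$ have bounded inverses, $y_i^\star(t)$ is the sum of a function of $x_{i,0}$ and an independent Gaussian variable of variance at least $ct$. Put $Z=\frac1N\sum_j(y_j^\star-\E y_j^\star)$.

For $v\in\mathcal U$, let $\dot\chi=A\chi+Bv$ with $\chi(0)=0$, and define
\[
\|v\|^2=\E\Big[\int(Rv^2+\chi^\top Q\chi)\,dt+\chi(T)^\top Q_T\chi(T)\Big].
\]
Then $R\,\E\int v^2dt\le\|v\|^2\le C\,\E\int v^2dt$. We write an arbitrary profile as $u_j=u_j^\star+v_j$ and put $z_j(t)=\int_0^tv_j\,d\tau$, so that
\[
y_j=y_j^\star+z_j,\qquad X=d^\star+Z+\frac1N\sum_jz_j.
\]
By completion of squares, $u_i^\star$ is optimal in all of $\mathcal U$ when the price is frozen at $p^\star$. The expansion of that quadratic cost around $u_i^\star$ thus has no linear term. With $J^\star$ its minimum value, we obtain
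\begin{equation}\label{eq:identity}
J_i=J^\star+\tfrac12\|v_i\|^2+\E\int\big(\alpha(X)-p^\star\big)y_i\,dt.
\end{equation}
We will also use the bounds
\begin{equation}\label{eq:moments}
\E\sup Z^2\le Ch^2,\qquad \E\sup|y_i^\star|^2\le C.
\end{equation}
The first follows from \eqref{eq:centered} and Doob's inequality. For the second, let $u_i^0$ be optimal for the zero price, and let $d^0$ be its mean power minus $r_g$. Adding the expansions around $u_i^0$ and $u_i^\star$, and using the monotonicity of $\alpha$, gives
\[
\|u_i^\star-u_i^0\|^2=-\int\alpha(d^\star)(d^\star-d^0)\,dt\le-\int\alpha(d^0)(d^\star-d^0)\,dt\le C\|u_i^\star-u_i^0\|.
\]
Hence $\|u_i^\star-u_i^0\|\le C$, which proves the second bound.

\subsection{Price Impact of a Single Agent}

Let $Y_i=X-y_i/N$. In a decentralized profile, $Y_i$ is independent of $(x_{i,0},w_i)$ and is unchanged when agent $i$ deviates. We need the Kolmogorov--Rogozin inequality \cite{Rog,Ess} in the following form. If each of $n$ independent real random variables gives probability at most $1/2$ to every closed interval of length $l$, then their sum gives probability at most $Cn^{-1/2}$ to every such interval. Here $C$ is absolute.

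\begin{lemma}[Own Price Impact]\label{lem:impact}
Under Assumptions~\ref{ass:ref} and~\ref{ass:price}, there is $c_*\in(0,1]$ with the following property. Suppose a decentralized profile satisfies $\frac1N\sum_j\|v_j-\E v_j\|^2\le c_*$, and let $\Lambda\ge0$ be a function of $(x_{i,0},w_i)$. Then
\[
\E\int\Lambda\big[\alpha(Y_i+\Lambda/N)-\alpha(Y_i-\Lambda/N)\big]dt\le C(1+\E\Lambda^2)\,h\,\omega(h).
\]
\end{lemma}

\begin{proof}
Fix $t>0$. Call $j$ good if $\|v_j-\E v_j\|^2\le2c_*$. At least $N/2$ agents are good. For a good agent, $\mathrm{Var}\,z_j(t)\le2c_*t/R$, and $y_j^\star(t)$ has density at most $C/\sqrt t$. By Chebyshev's inequality, $y_j(t)$ lies in a given interval of length $\vartheta\sqrt t$ with probability at most
\[
3C\vartheta+2c_*/(R\vartheta^2).
\]
Choose $\vartheta$, and then $c_*$, so that this is at most $1/2$.

Split the agents other than $i$ into two groups, each containing at least $N/8$ good agents. Let $Y'$ and $Y''$ be the sums of $(y_j(t)-\E y_j(t))/N$ over the two groups. They are independent and have second moments at most $Ch^2$. By the Kolmogorov--Rogozin inequality and a covering by intervals of length $\vartheta\sqrt t/N$, each lies in a given interval of length $2/N$ with probability at most $Ch/\sqrt t$.

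Let $\mu$ be the Stieltjes measure of $\alpha$. Fix $d\in\mathbb{R}$, and let $I$ be the interval with center $d+Y'+Y''$ and radius $1/N$. On the event $|Y''|\le|Y'|$, it is contained in the interval with center $d$ and radius $2|Y'|+1/N$. Given $Y'$, any fixed point belongs to $I$ with probability at most $Ch/\sqrt t$. Fubini's theorem and \eqref{eq:gauge} give
\[
\E\big[\mu(I)\mathbf 1_{\{|Y''|\le|Y'|\}}\big]\le\frac{Ch}{\sqrt t}\,\E\,\omega(4|Y'|+2/N)\le\frac{Ch\,\omega(h)}{\sqrt t}.
\]
The complementary event is treated symmetrically, and the bound is uniform in $d$. Now condition on $\Lambda$ and cover $[Y_i-\Lambda/N,Y_i+\Lambda/N]$ by at most $1+\Lambda$ intervals of the form $I$. Multiplying by $\Lambda$, taking expectations and integrating in $t$ proves the lemma.
\end{proof}

\section{Dithered Mean Field Strategy}

Let $m:[0,T]\to[-1,1]$ be deterministic and Lipschitz, with $m(0)=0$. The \emph{dithered profile} is $u_j=u_j^\star+\dot m$ for all $j$. It adds $m$ to the power of every agent, and it is implemented by the own-state feedback
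\begin{equation}\label{eq:dither}
u_j(t)=\gamma^\star\big(t,x_j(t)-\chi_m(t)\big)+\dot m(t),\qquad
\chi_m(t)=\Big(\kappa\int_0^tm\,d\tau,\ m(t)\Big)^{\!\top}.
\end{equation}

\subsection{Gain from a Deviation}

Define
\[
S(t)=\int_0^t\big[\alpha(d^\star+m)-\alpha(d^\star)\big]d\tau,\qquad
G(r)=\int\big[\alpha(d^\star+m+r)-\alpha(d^\star+m-r)\big]dt.
\]
Thus $S$ is the accumulated price distortion caused by the dither, and $G$ measures the sensitivity of the integrated price to noise. Let $\rho=\sup|Z|+(1+\sup|y_1^\star|)/N$. This variable does not depend on $m$, and $\E\rho^2\le Ch^2$ by \eqref{eq:moments}.

\begin{lemma}[Error of a Dithered Profile]\label{lem:gain}
Under Assumptions~\ref{ass:ref} and~\ref{ass:price}, the profile \eqref{eq:dither} satisfies
\[
\varepsilon(u)\le C\Big[\int\dot m^2dt+\sup S^2+\E\,G(\rho)^2+h\,\omega(h)\Big].
\]
\end{lemma}

\begin{proof}
By symmetry, consider agent 1. Put $\pi=\alpha(Y_1)-p^\star$ and $\Pi(t)=\int_t^T\pi\,d\tau$. Monotonicity gives $y\,\alpha(Y_1+y/N)\ge y\,\alpha(Y_1)$ for every real $y$. By \eqref{eq:identity} and integration by parts, any control $u_1^\star+v$ therefore costs at least
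\[
J^\star+\E\int\pi y_1^\star\,dt+\tfrac12\|v\|^2+\E\int\Pi v\,dt
\ \ge\ J^\star+\E\int\pi y_1^\star\,dt-\frac1{2R}\E\int\Pi^2dt.
\]
For $v=\dot m$, the true cost exceeds the left side by at most $Ch\omega(h)$, by Lemma~\ref{lem:impact} with $\Lambda=1+\sup|y_1^\star|$. Hence
\[
\varepsilon(u)\le C\int\dot m^2dt+C\,\E\int\Pi^2dt+Ch\,\omega(h).
\]
Finally $|Y_1-d^\star-m|\le\rho$, so monotonicity gives $|\Pi|\le2\sup|S|+G(\rho)$.
\end{proof}

\subsection{Construction of the Dither}

The signs of the dither are chosen to keep $S$ small, and its amplitudes are chosen to keep $G$ small. No smoothness of $d^\star$ is needed.

\begin{lemma}[Choice of the Dither]\label{lem:dither}
Let Assumptions~\ref{ass:ref} and~\ref{ass:price} hold, let $0<a\le1$, and put $L=\omega(a)/a$. There is a piecewise linear $m$ with $m(0)=0$ and $|m|\le a$ such that
\[
\int\dot m^2dt+\sup S^2\le Ca\,\omega(a),\qquad
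\E\,G(\rho)^2\le C\big(a\,\omega(a)+L^2h^2\big).
\]
\end{lemma}

\begin{proof}
Let $n=\lceil\sqrt L\rceil$, $\delta=T/n$ and $t_k=k\delta$. Since $L\ge\omega(1)\ge1/M$,
\begin{equation}\label{eq:delta}
a^2/\delta^2+\delta^2\omega(a)^2\le Ca\,\omega(a).
\end{equation}
Given $\theta\in[0,a]^n$, define $m$ recursively by $m(0)=0$,
\[
m(t_k)=\begin{cases}-\theta_k&\text{if }S(t_{k-1})>0,\\ \phantom{-}\theta_k&\text{otherwise,}\end{cases}
\]
and linear interpolation. Then $|\dot m|\le2a/\delta$ and $|\dot S|\le\omega(a)$.

We claim that $S\le2\delta\omega(a)$. This is clear on the first two intervals, so consider $[t_{k-1},t_k]$ with $k\ge3$. If $S(t_{k-2})$ and $S(t_{k-1})$ are both positive, then $m\le0$ on this interval. Hence $S$ is nonincreasing there, and the claim follows by induction. Otherwise $S\le0$ at one of these two times, and the claim follows from $|\dot S|\le\omega(a)$. The symmetric argument gives $S\ge-2\delta\omega(a)$. By \eqref{eq:delta}, the first estimate holds for every $\theta$.

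Now draw the $\theta_k$ independently and uniformly from $[0,a]$. For $k\ge2$ and $t=t_{k-1}+\lambda\delta$ with $\lambda\in[0,1]$, the value $m(t)$ is one of the four quantities
\[
\pm(1-\lambda)\theta_{k-1}\pm\lambda\theta_k.
\]
Each of them lies in $[-a,a]$ and has density at most $2/a$. Let $G_k(r)$ be the integral defining $G(r)$, restricted to $[t_{k-1},t_k]$ and summed over these four substitutes for $m$. Then
\[
G(r)\le\delta\omega(2r)+\sum_{k\ge2}G_k(r),\qquad 0\le G_k(r)\le4\delta\omega(2r).
\]
Moreover, $G_k(r)$ depends only on $(\theta_{k-1},\theta_k)$. For every $d$,
\[
\int_{-a}^a\big[\alpha(d+x+r)-\alpha(d+x-r)\big]dx
=\int_{-r}^r\big[\alpha(d+x+a)-\alpha(d+x-a)\big]dx\le4r\,\omega(a).
\]
It follows that $\E_\theta G_k(r)\le32\delta Lr$. Since $G_k(r)$ and $G_l(r)$ are independent when $|k-l|\ge2$,
\[
\E_\theta\Big(\sum_{k\ge2}G_k(r)\Big)^2\le(32TLr)^2+12\delta\omega(2r)\cdot32TLr.
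\]
By \eqref{eq:gauge}, $\omega(2r)\le\omega(a)+2Lr$. Together with \eqref{eq:delta}, this gives
\[
\E_\theta G(r)^2\le C\big(a\,\omega(a)+L^2r^2\big)\qquad\text{for all }r\ge0.
\]
Integrate against the law of $\rho$. By Fubini's theorem, some fixed $\theta$ satisfies the second estimate.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Under Assumptions~\ref{ass:ref} and~\ref{ass:price}, $\emf\le C\omega(h)^2$. Moreover, for every $a\in[h,1]$ there is a deterministic dither with $|m|\le a$ for which \eqref{eq:dither} satisfies
\begin{equation}\label{eq:upper}
\varepsilon(u)\le C\Big[a\,\omega(a)+\frac{\omega(a)^2}{Na^2}\Big].
\end{equation}
In particular, $\edec\le CN^{-1/3}\omega(N^{-1/3})\le CN^{-1/3}$.
\end{theorem}

\begin{proof}
For $m=0$ we have $S=0$ and $G(\rho)\le T\omega(h)(1+2\rho/h)$. Since $h\le M\omega(h)$, Lemma~\ref{lem:gain} gives the first bound. Lemmas~\ref{lem:gain} and~\ref{lem:dither} give \eqref{eq:upper}, because $h\omega(h)\le a\omega(a)$. For the last claim, take $a=N^{-1/3}$ and use $\omega(a)\le M$.
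\end{proof}

\begin{remark}
The terms in \eqref{eq:upper} have a simple interpretation. A dither of amplitude $a$ and time step $\delta$ costs about $a^2/\delta^2$ in ramping. It makes the price swing by up to $\omega(a)$, but an agent that pays for ramping can earn only about $\delta^2\omega(a)^2$ from these swings. The two terms balance at $a\omega(a)$. In return, the population noise meets an effective price slope of order at most $\omega(a)/a$.
\end{remark}

\section{Lower Bounds for Decentralized Strategies}

The lower bounds hold for arbitrary agent data. We specialize only the price and the target.

\begin{assumption}\label{ass:matched}
The price is $\alpha=c_0+g$, where $g$ is odd, continuous, nondecreasing, not identically zero, and concave on $[0,\infty)$. The target $r_g$ is the mean power of an agent that responds optimally to the constant price $c_0$.
\end{assumption}

Then $d^\star=0$ and $p^\star=c_0$. Assumption~\ref{ass:price} holds with $\omega=2g$, and $M$ refers to this gauge. For a decentralized profile $u$, put
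\[
\hat\varepsilon=\varepsilon(u)+h\,g(h),\qquad V=\frac1N\sum_j\|v_j\|^2,\qquad m(t)=\E X(t).
\]
We show that a small Nash error keeps $m$ near zero at most times. At those times, one observation of $X$ predicts the price well enough to give a profitable deviation.

\subsection{Localization of Approximate Equilibria}

\begin{lemma}[Localization]\label{lem:local}
Under Assumptions~\ref{ass:ref} and~\ref{ass:matched}, there is $\bar c\in(0,1]$ such that every decentralized profile with $\hat\varepsilon+g(1/N)\le\bar c$ satisfies $V\le c_*$ and
\[
V+\int m\,g(m)\,dt\le C\hat\varepsilon.
\]
\end{lemma}

\begin{proof}
Let agent $i$ deviate to $u_i^\star$. By \eqref{eq:identity},
\[
\tfrac12\|v_i\|^2+\E\int z_i\,g(X)\,dt\le\varepsilon(u)+D_i,\qquad
D_i:=\E\int|y_i^\star|\,\big|g(X)-g(X-z_i/N)\big|\,dt.
\]
Average over $i$ and use $\frac1N\sum_iz_i=X-Z$. Distinguishing the cases $|X|\ge2|Z|$ and $|X|<2|Z|$ gives
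\[
Z\,g(X)\le\tfrac12X\,g(X)+|Z|\,g(2|Z|).
\]
The last term has expectation at most $Chg(h)$, by \eqref{eq:gauge} and \eqref{eq:moments}. Hence
\begin{equation}\label{eq:energy}
V+\E\int X\,g(X)\,dt\le C\hat\varepsilon+\frac2N\sum_iD_i.
\end{equation}

We estimate $D_i$ twice. First,
\[
|g(X)-g(X-z_i/N)|\le2g(1/N)(1+|z_i|),
\]
so $D_i\le Cg(1/N)(1+\|v_i\|^2)$. Since $Xg(X)\ge0$, \eqref{eq:energy} gives $V\le C\bar c\,(1+V)$. Thus $V\le c_*$ if $\bar c$ is small.

As $\|v_j-\E v_j\|\le\|v_j\|$, Lemma~\ref{lem:impact} now applies. With $\Lambda=\sup|y_i^\star|+\sup|z_i|$, it gives $D_i\le C(1+\|v_i\|^2)hg(h)$. The right side of \eqref{eq:energy} is therefore at most $C\hat\varepsilon$.

Finally, $\Phi(x)=\int_0^xg(\tau)\,d\tau$ is convex and satisfies $\frac12xg(x)\le\Phi(x)\le xg(x)$. Jensen's inequality gives $mg(m)\le2\E[Xg(X)]$.
\end{proof}

\subsection{Predictability of the Price}

Let $t_0=T/2$, and define
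\[
\zeta(t)=\frac{X(t)-m(t)}h,\qquad H=\tanh\zeta(t_0)-\E\tanh\zeta(t_0).
\]
Let $\eta_N$ be the quadratic Wasserstein distance between the law of $h\sum_j(x_{j,0}-\E x_{j,0})$ and the centered Gaussian law with the same covariance. By the central limit theorem and the equality of second moments, $\eta_N\to0$.

\begin{lemma}[Price Forecast]\label{lem:forecast}
Let Assumptions~\ref{ass:ref} and~\ref{ass:matched} hold. There is $t_1\in(t_0,T)$, depending only on the agent data, such that every decentralized profile with $\eta:=\eta_N+\sqrt V\le1$ satisfies
\[
\E\big[H\,g(X(t))\big]\ge c\big[g(m(t)+h)-g(m(t))\big]-C\sqrt\eta\;h\,\frac{g(r(t))}{r(t)}
\]
for $t\in[t_0,t_1]$, where $r(t)=|m(t)|+h$.
\end{lemma}

\begin{proof}
On an enlarged probability space, couple $h\sum_j(x_{j,0}-\E x_{j,0})$ with a Gaussian vector $\xi_0$ at $L^2$ distance $\eta_N$, independently of the $w_j$. Put $w=h\sum_jw_j$ and
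\[
\xi(t)=e_2^\top\Big[\Psi(t,0)\xi_0+\int_0^t\Psi(t,\tau)\Sigma\,dw(\tau)\Big].
\]
The law of this centered Gaussian process depends only on the agent data. Its covariance is continuous, and its variance at $t_0$ is positive. We can thus choose $t_1$ such that $\mathrm{Cov}(\xi(t_0),\xi(t))\ge c$ on $[t_0,t_1]$. Since $\zeta-Z/h=h\sum_j(z_j-\E z_j)$ has independent summands, \eqref{eq:centered} gives
\begin{equation}\label{eq:coupling}
\E|\zeta(t)-\xi(t)|^2\le C\eta^2.
\end{equation}

Fix $t\in[t_0,t_1]$ and omit it from the notation. Put $\ell=g(r)/r$ and
\[
F(z)=\frac{g(m+hz)-g(m)}{h\ell}.
\]
Then $F$ is nondecreasing and $F(0)=0$. We claim that $|F(z)|\le6(1+|z|)$. If $|m|\le h(1+2|z|)$, the numerator has absolute value at most
\[
2g(r+h|z|)\le2\ell(r+h|z|)\le6h\ell(1+|z|).
\]
Otherwise, the segment from $m$ to $m+hz$ stays at distance at least $r/2$ from zero. There the slope of $g$ is at most $g(r/2)/(r/2)\le2\ell$. This proves the claim.

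Since $\E H=0$, we have $\E[Hg(X)]=h\ell\,\E[HF(\zeta)]$. Let $0<s\le1$. Monotonicity, the growth bound and the Cauchy--Schwarz inequality give
\[
\E|F(\zeta)-F(\xi)|\le\E\big[F(\xi+s)-F(\xi-s)\big]+C\,\Prob(|\zeta-\xi|>s)^{1/2}\le Cs+C\eta/s.
\]
In the last step, the first term is bounded by moving the shifts onto the Gaussian density of $\xi$, and the second by \eqref{eq:coupling}. Optimizing over $s$ yields the bound $C\sqrt\eta$. The variable $H'=\tanh\xi(t_0)$ is centered, so $\E|H-H'|^2\le C\eta^2$ by \eqref{eq:coupling}. As $|H|\le2$, we obtain
\[
\big|\E[HF(\zeta)]-\E[H'F(\xi)]\big|\le C\sqrt\eta.
\]

By Gaussian regression, $\xi(t_0)=\varrho\,\xi+W$, where $\varrho\ge c$ and $W$ is a centered Gaussian variable of bounded variance, independent of $\xi$. The function $\psi(z)=\E\tanh(\varrho z+W)$ is odd and increasing, and $\psi(1)\ge c$. Hence $\psi F\ge0$ everywhere, and
\[
\E[H'F(\xi)]=\E[\psi(\xi)F(\xi)]\ge\psi(1)F(1)\,\Prob(\xi\ge1)\ge cF(1).
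\]
Multiplying by $h\ell$ completes the proof.
\end{proof}

\subsection{The Lower Bound and the Worst-Case Rate}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let Assumptions~\ref{ass:ref} and~\ref{ass:matched} hold, and let $\nu\in(0,1]$. There is $c>0$, depending only on $\nu$, $M$ and the agent data, such that the following hold whenever $N\ge1/c$ and $g(1/N)\le c$.
\begin{enumerate}
\item[(i)] $\emf+hg(h)\ge c\,g(h)^2$.
\item[(ii)] If $h\le a\le1$ and $r\,g'_-(r)\ge\nu g(r)$ for all $r\in[h,2a]$, then
\[
\edec+hg(h)\ge c\min\Big\{a\,g(a),\ \frac{g(a)^2}{Na^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a decentralized profile. Since $g(h)^2$ and $ag(a)$ are bounded in terms of $M$, we may assume that $\hat\varepsilon$ is small enough for Lemma~\ref{lem:local} to apply. Let $\varphi$ be the tent function of height 1 supported on $[t_0,t_1]$, and put
\[
\Gamma=\int\varphi(t)\,\E\big[H\,g(X(t))\big]dt.
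\]
Choose $i$ with $\|v_i\|^2\le V$. For $\lambda\in[0,1]$, let this agent use $u_i-\lambda H\dot\varphi$. This control is admissible, because $H$ is known at time $t_0$. The new power is $y'=y_i-\lambda H\varphi$. By \eqref{eq:identity}, the new cost minus the old cost is at most
\[
\tfrac12\|v_i\|^2+C\lambda^2-\lambda\Gamma+\E\int y'\big[g(Y_i+y'/N)-g(Y_i+y_i/N)\big]dt.
\]
Although $y'$ depends on the other agents, both $|y'|$ and $|y_i|$ are at most $\Lambda=2+\sup|y_i|$, which does not. By monotonicity and Lemma~\ref{lem:impact}, the last term is at most $Chg(h)$. The change of cost is at least $-\varepsilon(u)$, and $V\le C\hat\varepsilon$. Thus $\lambda\Gamma\le C(\hat\varepsilon+\lambda^2)$. Taking $\lambda=\sqrt{\hat\varepsilon}$ gives
\begin{equation}\label{eq:Gamma}
\Gamma\le C\sqrt{\hat\varepsilon}.
\end{equation}

For the MFG profile, $V=0$ and $m=0$. Lemma~\ref{lem:forecast} then gives $\Gamma\ge cg(h)$ for large $N$, and \eqref{eq:Gamma} proves (i).

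For (ii), we may assume $\hat\varepsilon\le c'ag(a)$ for a small constant $c'$, since otherwise the bound holds for this profile. By Lemma~\ref{lem:local}, the set $\{t:|m(t)|>a\}$ has measure at most $Cc'$. Also, $\eta$ is as small as we wish when $c'$ is small and $N$ is large.

Let $t\in[t_0,t_1]$. If $|m(t)|\le a$, then $r=r(t)\in[h,2a]$ and $[m,m+h]\subset[-r,r]$. Hence
\[
g(m+h)-g(m)\ge h\,g'_-(r)\ge\nu h\,g(r)/r.
\]
Since $g(r)/r\ge g(a)/(2a)$, Lemma~\ref{lem:forecast} gives $\E[Hg(X(t))]\ge c\nu h\,g(a)/a$ for small $\eta$. If $|m(t)|>a$, then $g(r)/r\le g(a)/a$, and the lemma gives $\E[Hg(X(t))]\ge-C\sqrt\eta\,h\,g(a)/a$. Therefore
\[
\Gamma\ge\frac{h\,g(a)}a\Big[c\nu\Big(\int\varphi\,dt-Cc'\Big)-C\sqrt\eta\Big].
\]
For small $c'$ and large $N$, the bracket is at least a positive constant. Then \eqref{eq:Gamma} yields $\hat\varepsilon\ge c\,g(a)^2/(Na^2)$. Taking the infimum over profiles proves (ii).
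\end{proof}

\begin{remark}
The deviations in Lemma~\ref{lem:local} and Theorem~\ref{thm:lower} use only the agent's own information and the number $X(T/2)$. When $\alpha$ is strictly increasing, a single reading of the price provides this number. We make no lower-bound claim for deviations that use no observation of the population.
\end{remark}

\begin{theorem}[Exact Worst-Case Rates]\label{thm:minimax}
Fix the agent data, a baseline price $c_0$, and a gauge $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow0$. Let $M$ bound $|c_0|$, $\omega(1)$, $1/\omega(1)$ and the absolute value of the target in Assumption~\ref{ass:matched}. Let $\mathcal C$ be the set of pairs $(\alpha,r_g)$ that satisfy Assumptions~\ref{ass:ref} and~\ref{ass:price} with this gauge, $\alpha(0)=c_0$ and $\sup|r_g|\le M$. Then
\[
\sup_{\mathcal C}\emf\asymp\omega(N^{-1/2})^2,\qquad
\sup_{\mathcal C}\edec\asymp a_N\,\omega(a_N),
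\]
where $a_N$ is the unique positive solution of $Na^3=\omega(a)$.
\end{theorem}

\begin{proof}
The function $\omega(a)/a^3$ decreases strictly and continuously from $\infty$ to $0$. Hence $a_N$ is well defined and tends to zero. Moreover, $(a_N/h)^2=\omega(a_N)/a_N\to\infty$. Both upper bounds now follow from Theorem~\ref{thm:upper}, with $a=a_N$ in \eqref{eq:upper}.

For $a\le1/2$, let $g$ be the odd function with
\[
g(r)=\tfrac12\min\Big\{\frac{\omega(2a)}{2a}\,r,\ \omega(r)\Big\}\qquad(r\ge0).
\]
It satisfies Assumption~\ref{ass:matched}, with $2g\le\omega$ and $2g(1)=\omega(1)$, and the corresponding pair lies in $\mathcal C$. It is linear on $[0,2a]$, and $\omega(a)/4\le g(a)\le\omega(a)/2$. If $a\ge h$, then $g(1/N)\le Mh$.

For $a=h$, we have $hg(h)=o(g(h)^2)$, so Theorem~\ref{thm:lower}(i) gives the first lower bound. For $a=a_N$, both terms in the minimum of Theorem~\ref{thm:lower}(ii) have order $a_N\omega(a_N)$. The remaining term $hg(h)=(h/a_N)^2a_Ng(a_N)$ is of smaller order. This gives the second lower bound, with $\nu=1$.
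\end{proof}

\section{Power-Law, Sigmoid and General Continuous Pricing}

The extremal prices in the last proof depend on $N$. For H\"older gauges, one fixed price attains both rates. For constant gauges, the sigmoid family of \cite{AGM} attains them. In this section, the agent data are arbitrary and $r_g$ is the target of Assumption~\ref{ass:matched}.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(i)] Let $0<\beta<1$ and $\alpha(d)=c_0+\sgn(d)|d|^\beta$. Then
\[
\emf\asymp N^{-\beta},\qquad\edec\asymp N^{-(1+\beta)/(3-\beta)}.
\]
\item[(ii)] Let $\alpha(d)=d_{\max}/(1+e^{-Kd})$, with $d_{\max}>0$ fixed and $c_0=d_{\max}/2$. Then
\[
\sup_{K\ge1}\emf\asymp1,\qquad\sup_{K\ge1}\edec\asymp N^{-1/3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\omega(r)=2r^\beta$, $\nu=\beta$ and $a=N^{-1/(3-\beta)}$. Since $\beta<1$, the term $hg(h)=N^{-(1+\beta)/2}$ is negligible in both lower bounds.

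For (ii), the upper bounds follow from the constant gauge $d_{\max}$. Here $g(r)=\frac12d_{\max}\tanh(Kr/2)$, so $g(1)$ is bounded above and below uniformly in $K\ge1$. For $K=N^{1/2}$, the value $g(h)$ is a positive constant and $g(1/N)\to0$, so Theorem~\ref{thm:lower}(i) gives $\emf\ge c$. For $K=N^{1/3}$, take $a=1/K$. On $(0,2a]$,
\[
\frac{r\,g'(r)}{g(r)}=\frac{Kr}{\sinh(Kr)}\ge\frac12.
\]
Also $g(a)$ is a positive constant, while $g(1/N)$ and $hg(h)$ are $O(N^{-2/3})$. Theorem~\ref{thm:lower}(ii) gives $\edec\ge cN^{-1/3}$.
\end{proof}

The two exponents in (i) differ by $(1-\beta)^2/(3-\beta)>0$. For a square-root price, dithering improves the order from $N^{-1/2}$ to $N^{-3/5}$.

A fixed bounded continuous monotone price has a gauge with $\omega(0+)=0$. Theorem~\ref{thm:upper} then gives $\emf=o(1)$ and $\edec=o(N^{-1/3})$. Neither statement can be improved over this class of prices.

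\begin{proposition}\label{prop:slow}
For every positive sequence $\tau_N\to0$, there is a bounded price, independent of $N$ and satisfying Assumption~\ref{ass:matched}, such that
\[
\limsup_{N\to\infty}\frac{\emf}{\tau_N}=\infty,\qquad
\limsup_{N\to\infty}\frac{\edec}{\tau_NN^{-1/3}}=\infty.
\]
\end{proposition}

\begin{proof}
Let $q_1=1$. Given $q_k$, choose an integer $n_k\ge2$ so large that
\[
\max\{\tau_{n_k^2},\ \tau_{n_k^3},\ 1/n_k\}\le q_k^2/k,\qquad q_kn_k\ge\sum_{j<k}q_jn_j,
\]
and put $q_{k+1}=q_k/n_k$. Let $g$ be the odd function with
\[
g(r)=\sum_kq_k\min\{n_kr,2\}\qquad(r\ge0).
\]
The series converges uniformly, so $g$ is bounded and satisfies Assumption~\ref{ass:matched}. The terms with index greater than $k$ sum to at most $4q_k/n_k$. Hence, for $n_k^{-3/2}\le r\le2/n_k$,
\[
q_kn_kr\le g(r)\le6q_kn_kr,\qquad g'_-(r)\ge q_kn_k.
\]

For $N=n_k^2$, we have $g(h)\ge q_k$ and $hg(h)\le6q_k/n_k=o(q_k^2)$. Theorem~\ref{thm:lower}(i) gives $\emf\ge cq_k^2\ge ck\tau_N$ for large $k$.

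For $N=n_k^3$, take $a=1/n_k$ and $\nu=1/6$. The minimum in Theorem~\ref{thm:lower}(ii) is at least $q_k^2/n_k$, while $hg(h)\le6q_k/n_k^2=o(q_k^2/n_k)$. Thus $\edec\ge ck\tau_NN^{-1/3}$ for large $k$.
\end{proof}

\section{The Role of State Augmentation}

Consider now the model in which the power $y_i$ is the control. The state is the scalar state of charge, with
\[
dx_i=(\kappa y_i-b)\,dt+\sigma_1\,dw_{1,i}.
\]
The cost is \eqref{eq:cost} with $u_i=y_i$ and scalars $Q\ge0$, $Q_T>0$, $R>0$. Nash errors are defined as before.

\begin{proposition}\label{prop:noaug}
In this model, let $r_x$ satisfy Assumption~\ref{ass:ref}, and let $\alpha(d)=c_0+\sgn(d)|d|^\beta$ with $0<\beta<1$. Let $y_i^\star$ be the optimal response to the constant price $c_0$, and let $r_g=\E y_i^\star$, so that $y_i^\star$ is an MFG strategy. Then $\edec\asymp\emf\asymp N^{-\beta}$.
\end{proposition}

\begin{proof}
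Put $g=\alpha-c_0$. Identity \eqref{eq:identity} holds with $z_i=v_i=y_i-y_i^\star$ and a norm $\|\cdot\|$ equivalent to the $L^2$ norm. The control $y_i^\star$ is affine in $x_i^\star$, and its gain is bounded away from zero because $Q_T>0$. Hence \eqref{eq:moments} holds, and $Z(t)/h$ has density at most $C$ for $t\ge T/2$.

The monotonicity argument of Lemma~\ref{lem:gain}, without the integration by parts, gives
\[
\emf\le C\,\E\int g(Y_1)^2dt+2\,\E\int|y_1^\star|\,g(|y_1^\star|/N)\,dt\le CN^{-\beta}.
\]

For the lower bound, consider a decentralized profile with Nash error $\varepsilon\le N^{-\beta}$. The terms $o(\cdot)$ below are uniform over such profiles. Inequality \eqref{eq:energy} was derived from \eqref{eq:identity} and \eqref{eq:moments} alone, so it remains valid. Here $D_i\le CN^{-\beta}\|v_i\|^\beta$, and thus
\[
V\le C\varepsilon+Ch^{1+\beta}+CN^{-\beta}V^{\beta/2}.
\]
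It follows that $V=o(1)$, and then that $V\le C\varepsilon+o(N^{-\beta})$.

By independence, $\E\int(X-\E X-Z)^2dt\le CVh^2$. With the density bound for $Z/h$, this gives
\[
\int_{T/2}^T\Prob(|X(t)|\le\vartheta h)\,dt\le C\vartheta+CV/\vartheta^2\le T/4
\]
for a small fixed $\vartheta$ and large $N$. Hence $\E\int|X|^\beta dt\ge ch^\beta$.

Choose $i$ with $\|v_i\|^2\le V$. For $\lambda\in[0,1]$, let this agent use $y_i-\lambda\sgn X$, where $X$ is the process of the original profile. By \eqref{eq:identity},
\[
\lambda\,\E\int|X|^\beta dt\le\varepsilon+\tfrac12V+C\lambda^2+C(\lambda/N)^\beta.
\]
Taking $\lambda=c'h^\beta$ with a small constant $c'$ gives $cN^{-\beta}\le C\varepsilon+o(N^{-\beta})$. Thus $\edec\ge cN^{-\beta}$ for large $N$. Since $\edec\le\emf$, the proof is complete.
\end{proof}

\section{CONCLUSION}

We determined the worst-case Nash error of decentralized strategies against informed deviations in the charging game of \cite{AGM}, for monotone prices with any given non-Lipschitz concave gauge. A common deterministic dither attains the optimal order. This order is $N^{-1/3}$ for uniformly bounded prices and $N^{-(1+\beta)/(3-\beta)}$ for $\beta$-H\"older prices with $0<\beta<1$. The corresponding orders for the MFG strategy are $1$ and $N^{-\beta}$. In the power-law example, the improvement is lost when the state augmentation is removed. Sharp constants, common noise and hard state constraints are not treated here.

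\end{document}
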